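\documentclass[letterpaper,10pt]{IEEEtran}
\onecolumn
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\regret}{Regret}
\newcommand{\cC}{\mathcal C}
\newcommand{\bw}{\mathbf w}
\newcommand{\Kl}{K_{\mathrm{lqr}}}

\title{Regret-Optimal LQR Control by Orthogonal Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We revisit the infinite-horizon LQR problem in which a strictly causal controller is judged by its worst-case regret against a clairvoyant one. Sabag, Lale, Goel and Hassibi showed that the optimal regret is the largest eigenvalue of a product of two Gramians, and gave an explicit controller that attains it. Their proof passes through a spectral factorization and a parameterization of the solutions of the Nehari problem. We give a short time-domain proof of the whole theorem, including optimality among nonlinear policies. Apart from the existence of the LQR Riccati solution, which the statement already needs, it uses only elementary linear algebra and summation. We read the state of the controller as a forecast of the future disturbance. The formula for the gain then says that each update of the forecast is an orthogonal projection, and the regret bound follows from the Pythagorean theorem. The same bound shows that the controller is stable. We also exhibit a two-state plant for which the inverse in the published gain does not exist, and we extend the formula to all such plants.
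\end{abstract}

\section{Introduction}
This paper concerns the linear-quadratic regulator (LQR) under the \emph{regret} criterion. The $\mathcal H_2$ and $\mathcal H_\infty$ designs judge a controller by its own cost, on average or in the worst case. Regret judges it by how much more it pays than a clairvoyant controller facing the same disturbance. Sabag, Lale, Goel and Hassibi \cite[Th.~4]{SLGH} solved the infinite-horizon problem in closed form. The optimal regret is $\lambda_{\max}(Z\Pi)$ for two Gramians $Z$ and $\Pi$, and it is attained by the LQR feedback plus the output of an explicit filter.

Their derivation has several stages. A spectral factorization and a causal/anticausal decomposition turn the problem for linear controllers into a Nehari problem \cite{Nehari}, and a separate argument deals with nonlinear policies. The Nehari problem is solved by extracting the central solution from the parameterization in \cite[Sec.~12.8]{HSK}, which rests on a second factorization and a second Riccati equation. The resulting transfer functions are then multiplied and simplified. At the end one has a formula for the gain of the filter, and it is natural to ask:
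\begin{center}
\textit{What property of this gain makes it optimal?}
\end{center}

The answer is an orthogonality relation, and it replaces the stages above. The state of the filter encodes a forecast of all future disturbances. The lower bound on the regret supplies a nonnegative quadratic form on forecast errors. The gain formula is the normal equation for a projection with respect to this form, so at each step the form drops by at least the regret incurred. Summing the drops gives the matching upper bound. We work at the optimal level throughout. We use no transfer functions, factorizations or minimality assumptions, and no extension or lifting theorem.

Other routes to regret-optimal control are known. The reductions to $\mathcal H_\infty$ synthesis in \cite{GH21,LS} test one regret level at a time, rather than giving the closed form. One can also replace \cite{HSK} by another solution of the Nehari problem, such as Glover's all-pass construction in continuous time \cite{Glover}, the suboptimal formulas of \cite{CO}, or the time-domain treatment of \cite{TV}. The closest work is that of Frazho, ter Horst and Kaashoek \cite{FHK}. They obtain the central solution at the optimal level from a commutant lifting theorem, and make it explicit under an invertibility assumption. Our quadratic form is the defect form of the Hankel operator, and projecting in it is the idea behind the central lifting; see \cite[Ch.~IV]{FFGK} and the earlier extension theory of \cite{AAK}. That idea is not ours. What we add is to apply it to the running forecast error of the controller itself. The projection is then checked in two lines, and there is no lifting to construct and no realization to compute afterwards.

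Our first step, which writes the regret as a sum of squared prediction errors, is also known. The form of the clairvoyant controller appears in \cite{GH20,FS}, and the finite-horizon identity in \cite{FS}. Feeding forecasts to the clairvoyant law is standard in predictive control \cite[Prop.~2]{Yu}. A recent use of the prediction viewpoint, and of the familiar averaging over signs in our lower bound, is \cite{FB}. We prove what we need from all of this.

Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:main} states the results. Two examples are worked out in Section~\ref{sec:examples}. All proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conclusion} concludes.

\section{The Setting and Problem Formulation}\label{sec:setting}
\subsection{Notation}
Signals and matrices are real, $M^*$ is the adjoint of $M$, and $M^{1/2}$ is the positive semidefinite square root. We write $\|\cdot\|$ for the Euclidean, $\ell_2$ and operator norms. A matrix is \emph{stable} if its eigenvalues lie in the open unit disk. Sequences in $\ell_2$ are indexed by $\mathbb Z$, and $\ell_2^+$ is the space of square-summable sequences $a=(a_0,a_1,\dots)$ in $\mathbb R^p$. For $\nu\in\mathbb R^p$ and $a\in\ell_2^+$, we put $(\nu,a)\triangleq(\nu,a_0,a_1,\dots)$. The future of $w\in\ell_2$ at time $t$ is $\bw_t\triangleq(w_t,w_{t+1},\dots)\in\ell_2^+$.

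\subsection{The state-space setting}
The plant is
\begin{align}\label{eq:plant}
x_{t+1}=Ax_t+B_uu_t+B_ww_t,\qquad t\in\mathbb Z,
\end{align}
with state $x_t\in\mathbb R^n$, control $u_t\in\mathbb R^m$, disturbance $w_t\in\mathbb R^p$, and $(A,B_u)$ stabilizable. A \emph{policy} $\pi$ assigns to each $w\in\ell_2$ a trajectory $(x,u)$ of \eqref{eq:plant}. It need not be linear or time-invariant. Given $Q,R\succ0$, its cost and regret are
\begin{align*}
\cost(\pi;w)&=\sum_{t\in\mathbb Z}\left(x_t^*Qx_t+u_t^*Ru_t\right),\\
\regret(\pi)&=\sup_{\|w\|\le1}\Big(\cost(\pi;w)-\inf_{\pi'}\cost(\pi';w)\Big),
\end{align*}
where $\pi'$ ranges over all policies, causal or not. The cost is finite exactly when $x,u\in\ell_2$. A policy is \emph{strictly causal} if $(x_t,u_t)$ depends only on $\{w_i\}_{i<t}$.\footnote{The condition on $x_t$ expresses the causality of the plant, which is assumed in \cite{SLGH}. We spell it out because there is no initial time. For stable $A$ and finite cost it follows from the condition on $u_t$.} A stable recursion driven by an $\ell_2$ input is always given its unique $\ell_2$ solution, which is a convolution with past inputs.

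\begin{problem}[Regret-optimal control \cite{SLGH}]\label{prob}
Compute $\regret\triangleq\inf_\pi\regret(\pi)$ over strictly causal policies, and find a policy that attains the infimum.
\end{problem}

We take one standard fact as given \cite{LR}. Under the assumptions above, the Riccati equation
\begin{align}\label{eq:riccati}
P=Q+A^*PA-A^*PB_u\Omega^{-1}B_u^*PA,\qquad \Omega\triangleq R+B_u^*PB_u,
\end{align}
has a unique solution $P\succeq0$ for which $A_K\triangleq A-B_u\Kl$ is stable, where $\Kl\triangleq\Omega^{-1}B_u^*PA$. We abbreviate
\[
G\triangleq PB_w,\qquad H\triangleq\Omega^{-1/2}B_u^*.
\]

\section{Main Results}\label{sec:main}
We first express the regret as a prediction error. We then state the theorem of \cite{SLGH} and its extension to the cases in which the published constants are undefined.

\subsection{Reduction to a prediction problem}
Define the bounded operator $\cC:\ell_2^+\to\mathbb R^n$ by
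\[
\cC a\triangleq\sum_{i\ge0}(A_K^*)^iGa_i .
\]

\begin{theorem}[Regret as a prediction error]\label{th:prediction}
Let $w\in\ell_2$. The clairvoyant cost $\inf_{\pi'}\cost(\pi';w)$ is finite. If $\cost(\pi;w)$ is finite and $\hat u_t\triangleq u_t+\Kl x_t$, then
\begin{align}\label{eq:prediction}
\cost(\pi;w)-\inf_{\pi'}\cost(\pi';w)=\sum_{t\in\mathbb Z}\big\|\Omega^{1/2}\hat u_t+H\cC\bw_t\big\|^2 .
\end{align}
\end{theorem}

Thus the clairvoyant controller adds the correction $-\Omega^{-1}B_u^*\cC\bw_t$ to the LQR feedback, and a causal controller pays for its error in predicting that correction.

\subsection{The regret-optimal controller}
Let $Z,\Pi\succeq0$ be the solutions of the Lyapunov equations
\begin{align}\label{eq:lyap}
Z=A_KZA_K^*+H^*H,\qquad \Pi=A_K^*\Pi A_K+GG^*,
\end{align}
and let $\gamma\triangleq\sqrt{\lambda_{\max}(Z\Pi)}$. When $\gamma>0$, put
\[
Z_\gamma\triangleq\gamma^{-2}Z,\qquad E\triangleq I-A_KZ_\gamma A_K^*\Pi .
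\]
In \cite{SLGH} the same matrix $Z_\gamma$ is defined by a rescaled Lyapunov equation.

\begin{theorem}[{Regret-optimal control \cite[Th.~4]{SLGH}}]\label{th:main}
The value of Problem~\ref{prob} is
\begin{align}\label{eq:value}
\regret=\lambda_{\max}(Z\Pi).
\end{align}
Whenever the gain
\begin{align}\label{eq:gain}
K_\gamma=(I-A_KZ_\gamma A_K^*\Pi)^{-1}A_KZ_\gamma PB_w
\end{align}
is defined, the matrix $F_\gamma\triangleq A_K-K_\gamma B_w^*P$ is stable, and the value is attained by the strictly causal controller
\begin{align}\label{eq:controller}
u_t=\hat u_t-\Kl x_t,\qquad
\hat u_t=-\Omega^{-1}B_u^*\Pi\xi_t,\qquad
\xi_{t+1}=F_\gamma\xi_t+K_\gamma w_t .
\end{align}
\end{theorem}

\begin{remark}\label{rem:forecast}
Since $\Pi=\cC\cC^*$, the controller \eqref{eq:controller} is the clairvoyant one with the true future $\bw_t$ replaced by the \emph{forecast}
\[
\cC^*\xi_t=(G^*\xi_t,\;G^*A_K\xi_t,\;G^*A_K^2\xi_t,\dots).
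\]
The proof follows the error $\bw_t-\cC^*\xi_t$ of this forecast from one step to the next.
\end{remark}

Formula \eqref{eq:gain} presupposes that $\gamma>0$ and that $E$ is invertible. These conditions are implicit in \cite{SLGH}, and they can fail (Section~\ref{sec:delay}). The next result covers the remaining cases by means of the \emph{gain equation}
\begin{align}\label{eq:normal}
EK_\gamma=A_KZ_\gamma G .
\end{align}

\begin{theorem}[The degenerate cases]\label{th:degenerate}
If $\gamma=0$, the LQR controller $u_t=-\Kl x_t$ has zero regret. If $\gamma>0$, then \eqref{eq:normal} has exactly one solution such that
\begin{align}\label{eq:side}
v^*\Pi K_\gamma=0\qquad\text{for all }v\in\ker E .
\end{align}
With this gain, $F_\gamma$ is stable and the controller \eqref{eq:controller} has regret $\gamma^2$.
\end{theorem}

\section{Examples}\label{sec:examples}
The first example illustrates the forecast, and the second shows why Theorem~\ref{th:degenerate} is needed. Neither is used in the proofs.

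\subsection{A scalar plant}
Let $n=m=p=1$ and $B_u,B_w\ne0$. Then $\gamma=|GH|/(1-A_K^2)$, $E=1-A_K^2$, $K_\gamma=A_K/G$ and $F_\gamma=0$. The forecast of $w_{t+i}$ at time $t$ is therefore $A_K^{i+1}w_{t-1}$. The optimal controller acts as if the last observed disturbance will decay along the closed-loop LQR dynamics.

\subsection{A plant with an input delay}\label{sec:delay}
Take the controllable plant
\[
A=\begin{pmatrix}0&1\\0&0\end{pmatrix},\quad
B_u=\begin{pmatrix}0\\1\end{pmatrix},\quad
B_w=\begin{pmatrix}1\\0\end{pmatrix},\quad Q=I,\quad R=1 .
\]
Here $P=\operatorname{diag}(1,2)$, $\Kl=0$, $Z=\frac13I$ and $\Pi=I$. Hence $\gamma^2=\frac13$, and $E=\operatorname{diag}(0,1)$ is singular. The solutions of \eqref{eq:normal} are $K_\gamma=\kappa B_w$ with $\kappa\in\mathbb R$. The matrix $F_\gamma$ has eigenvalues $0$ and $-\kappa$, so some of these solutions make it unstable. Condition \eqref{eq:side} selects $\kappa=0$, which gives $u=0$.

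As a check, the cost is $\sum_t\big((u_{t-1}+w_t)^2+2u_{t-1}^2\big)$. Its clairvoyant minimum is $\frac23\|w\|^2$, while $u=0$ pays $\|w\|^2$.

\section{Proofs}\label{sec:proofs}
We prove in turn the identity \eqref{eq:prediction}, the lower bound, and the estimate on the forecast error, and then deduce Theorems~\ref{th:main} and~\ref{th:degenerate}. Since $A_K$ is stable, $Z=\sum_{i\ge0}A_K^iH^*H(A_K^*)^i$ and $\Pi=\sum_{i\ge0}(A_K^*)^iGG^*A_K^i$. The definition of $\cC$ therefore gives
\begin{align}\label{eq:C}
\cC(\nu,a)=G\nu+A_K^*\cC a,\qquad
\cC^*\xi=(G^*\xi,\;\cC^*A_K\xi),\qquad
\cC\cC^*=\Pi ,
\end{align}
and consequently
\begin{align}\label{eq:norm}
\|Z^{1/2}\cC\|^2=\lambda_{\max}(Z^{1/2}\Pi Z^{1/2})=\gamma^2 .
\end{align}

\subsection{Regret as a prediction error (Theorem~\ref{th:prediction})}
\begin{proof}[Proof of Theorem~\ref{th:prediction}]
Consider a trajectory of finite cost, and put $y_t=Ax_t+B_uu_t=A_Kx_t+B_u\hat u_t$ and $\eta_t=\cC\bw_t$. All these signals are in $\ell_2$, so the sums below converge absolutely. Completing the square in $u_t$ and using \eqref{eq:riccati} gives
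\begin{align}\label{eq:square}
x_t^*Qx_t+u_t^*Ru_t+y_t^*Py_t=x_t^*Px_t+\hat u_t^*\Omega\hat u_t .
\end{align}
Write $\doteq$ for equality up to a finite term that depends only on $w$. Then
\begin{align*}
\cost(\pi;w)
&\stackrel{(a)}{=}\sum_t\big(\hat u_t^*\Omega\hat u_t+x_{t+1}^*Px_{t+1}-y_t^*Py_t\big)\\
&\stackrel{(b)}{\doteq}\sum_t\big(\hat u_t^*\Omega\hat u_t+2y_t^*Gw_t\big)\\
&\stackrel{(c)}{=}\sum_t\big(\hat u_t^*\Omega\hat u_t+2(y_t-A_Ky_{t-1})^*\eta_t\big)\\
&\stackrel{(d)}{\doteq}\sum_t\big\|\Omega^{1/2}\hat u_t+H\eta_t\big\|^2 ,
\end{align*}
where $(a)$ sums \eqref{eq:square}, $(b)$ uses $x_{t+1}=y_t+B_ww_t$, $(c)$ uses $Gw_t=\eta_t-A_K^*\eta_{t+1}$ from \eqref{eq:C}, and $(d)$ uses $y_t-A_Ky_{t-1}=B_u\hat u_t+A_KB_ww_{t-1}$.

Every $\hat u\in\ell_2$ arises from a trajectory of finite cost: solve the stable recursion $x_{t+1}=A_Kx_t+B_u\hat u_t+B_ww_t$ and set $u_t=\hat u_t-\Kl x_t$. The choice $\hat u_t=-\Omega^{-1/2}H\eta_t$ makes the last sum vanish. So the omitted term is the clairvoyant cost.
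\end{proof}

\subsection{The lower bound}
\begin{lemma}\label{lem:lower}
Every strictly causal policy $\pi$ satisfies $\regret(\pi)\ge\gamma^2$.
\end{lemma}
\begin{proof}
We may assume that $\regret(\pi)$ is finite. Fix $a\in\ell_2^+$ with $\|a\|=1$, and consider the two disturbances that vanish for $t<0$ and have $\bw_0=\pm a$. By strict causality they produce the same $\hat u_t$ for $t\le0$. By \eqref{eq:C} they have $\cC\bw_{-i}=\pm(A_K^*)^i\cC a$ for $i\ge0$. Average \eqref{eq:prediction} over the two signs, keep the terms with $t\le0$, and apply the parallelogram law:
\[
\regret(\pi)\ge\sum_{i\ge0}\Big(\|\Omega^{1/2}\hat u_{-i}\|^2+\|H(A_K^*)^i\cC a\|^2\Big)\ge(\cC a)^*Z\,\cC a .
\]
The supremum of the right side over $a$ is $\gamma^2$ by \eqref{eq:norm}.
\end{proof}

\subsection{The forecast error}
In this subsection $\gamma>0$, the gain $K_\gamma$ is any solution of \eqref{eq:normal}, and $F_\gamma=A_K-K_\gamma G^*$. The next lemma is the main step.

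\begin{lemma}[Projection]\label{lem:projection}
Let $w\in\ell_2$ and $s\in\mathbb Z$. Suppose that $\xi_{t+1}=F_\gamma\xi_t+K_\gamma w_t$ for $t\ge s$, with $\xi_s$ arbitrary. Then the forecast errors $e_t\triangleq\bw_t-\cC^*\xi_t$ satisfy
\[
\sum_{t>s}\|H\cC e_t\|^2\le\gamma^2\|e_s\|^2 .
\]
\end{lemma}
\begin{proof}
On $\ell_2^+$, define the symmetric form
\[
[a,b]\triangleq\gamma^2\langle a,b\rangle-(\cC a)^*Z\,\cC b,\qquad V(a)\triangleq[a,a].
\]
By \eqref{eq:norm}, $0\le V(a)\le\gamma^2\|a\|^2$. For $a\in\ell_2^+$, $\nu\in\mathbb R^p$ and $k\in\mathbb R^n$, equations \eqref{eq:C} and \eqref{eq:lyap} give
\begin{align}
V(0,a)&=\gamma^2\|a\|^2-(\cC a)^*A_KZA_K^*\,\cC a=V(a)+\|H\cC a\|^2,\label{eq:shift}\\
\big[(0,a),(\nu,\cC^*k)\big]&=\gamma^2(\cC a)^*k-(\cC a)^*A_KZ\,(G\nu+A_K^*\Pi k)\nonumber\\
&=\gamma^2(\cC a)^*\big(Ek-A_KZ_\gamma G\nu\big).\label{eq:cross}
\end{align}
The gain equation \eqref{eq:normal} makes \eqref{eq:cross} vanish for $k=K_\gamma\nu$.

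Now let $\nu_t=w_t-G^*\xi_t$, so that $\xi_{t+1}=A_K\xi_t+K_\gamma\nu_t$. By \eqref{eq:C},
\begin{align}\label{eq:split}
e_t=(\nu_t,\;\bw_{t+1}-\cC^*A_K\xi_t)=(\nu_t,\;\cC^*K_\gamma\nu_t)+(0,\;e_{t+1}).
\end{align}
We have just seen that the two summands are orthogonal for $[\cdot,\cdot]$. Hence, by $V\ge0$ and \eqref{eq:shift},
\[
V(e_t)=V(\nu_t,\cC^*K_\gamma\nu_t)+V(0,e_{t+1})\ge V(e_{t+1})+\|H\cC e_{t+1}\|^2 .
\]
Summing over $t\ge s$ gives $\sum_{t>s}\|H\cC e_t\|^2\le V(e_s)\le\gamma^2\|e_s\|^2$.
\end{proof}

For comparison, when $E$ is invertible the map $e_t\mapsto e_{t+1}$ is the operator $\Lambda$ of \cite[Th.~4.1]{FHK} for the unrestricted Nehari problem. We do not use this fact.

\begin{lemma}[Unstable modes]\label{lem:modes}
If $F_\gamma v=\lambda v$ with $v\in\mathbb C^n$ and $|\lambda|\ge1$, then $Ev=0$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:projection} with $w=0$ and $s=0$. Then $H\cC e_t=-H\Pi F_\gamma^t\xi_0$ tends to zero for every $\xi_0$. Thus $H\Pi F_\gamma^t\to0$, which forces $H\Pi v=0$. By \eqref{eq:normal} and \eqref{eq:lyap},
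\[
EF_\gamma=A_K-A_KZ_\gamma(A_K^*\Pi A_K+GG^*)=A_K(I-Z_\gamma\Pi)=A_K(E-\gamma^{-2}H^*H\Pi).
\]
Applied to $v$, this reads $\lambda Ev=A_KEv$. Since $A_K$ is stable, $Ev=0$.
\end{proof}

\subsection{The regret-optimal controller (Theorem~\ref{th:main})}
\begin{proof}[Proof of Theorem~\ref{th:main}]
Suppose that \eqref{eq:gain} is defined. Then $K_\gamma$ solves \eqref{eq:normal} and $E$ is invertible, so $F_\gamma$ is stable by Lemma~\ref{lem:modes}. Since $A_K$ is also stable, \eqref{eq:controller} defines a strictly causal policy $\pi$ with $\xi,x,u\in\ell_2$ for every $w\in\ell_2$. For this policy,
\[
\Omega^{1/2}\hat u_t+H\cC\bw_t=H(\cC\bw_t-\Pi\xi_t)=H\cC e_t .
\]
Theorem~\ref{th:prediction} and Lemma~\ref{lem:projection} now give
\begin{align}\label{eq:upper}
\cost(\pi;w)-\inf_{\pi'}\cost(\pi';w)
=\sum_{t\in\mathbb Z}\|H\cC e_t\|^2
\le\gamma^2\lim_{s\to-\infty}\|\bw_s-\cC^*\xi_s\|^2
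=\gamma^2\|w\|^2,
\end{align}
because $\xi_s\to0$. With Lemma~\ref{lem:lower}, this shows that $\pi$ is optimal and proves \eqref{eq:value}. When \eqref{eq:gain} is undefined, \eqref{eq:value} follows from Lemma~\ref{lem:lower} and Theorem~\ref{th:degenerate}, which is proved next.
\end{proof}

\subsection{The degenerate cases (Theorem~\ref{th:degenerate})}
\begin{proof}[Proof of Theorem~\ref{th:degenerate}]
If $\gamma=0$, then $H\cC=0$ by \eqref{eq:norm} and $H^*H\preceq Z$. So $\hat u=0$ has zero regret by \eqref{eq:prediction}. From now on let $\gamma>0$. Note that $\Pi r=0$ implies $Er=r$.

\emph{Existence and uniqueness.} Fix $\nu\in\mathbb R^p$. The function $k\mapsto V(\nu,\cC^*k)$ is a nonnegative polynomial of degree at most two on $\mathbb R^n$, so it has a minimizer $k$. Put $r=Ek-A_KZ_\gamma G\nu$. By the identity \eqref{eq:cross}, which does not involve $K_\gamma$, the derivative at $k$ in a direction $h$ is $2\gamma^2h^*\Pi r$. Hence $\Pi r=0$, so $Er=r$ and $E(k-r)=A_KZ_\gamma G\nu$. Letting $\nu$ run over a basis solves \eqref{eq:normal}.

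Each column of a solution is determined up to an element of $\ker E$. Moreover $\Pi$ is positive definite on $\ker E$, since $\Pi v=0$ and $Ev=0$ give $v=0$. So exactly one choice makes each column $\Pi$-orthogonal to $\ker E$, which is \eqref{eq:side}.

\emph{Stability.} Let $F_\gamma v=\lambda v$ with $|\lambda|\ge1$. Then $Ev=0$ by Lemma~\ref{lem:modes}. Applying \eqref{eq:side} to the real and imaginary parts of $v$ gives $v^*\Pi K_\gamma=0$. The two terms of $A_Kv=\lambda v+K_\gamma G^*v$ are therefore $\Pi$-orthogonal, and \eqref{eq:lyap} yields
\[
v^*\Pi v=(A_Kv)^*\Pi(A_Kv)+\|G^*v\|^2\ge|\lambda|^2\,v^*\Pi v+\|G^*v\|^2 .
\]
Thus $G^*v=0$. Then $A_Kv=\lambda v$, and so $v=0$. This proves that $F_\gamma$ is stable.

\emph{Regret.} The derivation of \eqref{eq:upper} used only \eqref{eq:normal} and the stability of $F_\gamma$, so it applies here. Together with Lemma~\ref{lem:lower}, it shows that the regret is $\gamma^2$.
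\end{proof}

\section{Conclusions}\label{sec:conclusion}
Once the regret is written as a prediction error, both halves of the theorem of \cite{SLGH} come from the identity $\|Z^{1/2}\cC\|^2=\lambda_{\max}(Z\Pi)$. It gives the lower bound because a controller cannot prepare for a disturbance that has not begun. It gives the upper bound because it makes the form $V$ nonnegative, and the gain is chosen so that the decomposition \eqref{eq:split} is orthogonal for that form. The same nonnegativity yields the stability of the controller and supplies an optimal gain when the published one is undefined.

\end{document}
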